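# Convex Cone Alternatives for Correlated Data: A Short Derivation of the Null Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilla (2005) showed that the generalized quasi-score statistic for a convex cone alternative converges, under the null hypothesis, to the squared length of a projected Gaussian vector. The limit is a chi-squared mixture whose weights are mixed volumes of a cone and its polar. We give a short proof of both assertions for an arbitrary closed convex cone. The first follows from one linearization of the score functions. The second follows by writing a Gaussian integral as the expected volume of a Minkowski sum with two random radii. Neither a decomposition into faces nor an approximation by polyhedral cones is needed.

*AMS subject classifications.* Primary 62F30; secondary 62F05, 52A39.

*Key words and phrases.* Chi-bar-squared distribution; Generalized quasi-score test; Mixed volumes; Moreau decomposition; Quadratic inference function.

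## 1. Introduction

Longitudinal studies record several responses on each subject, and the question they address is often one-sided: whether treatment effects are ordered, say, or whether a regression is monotone. Such questions lead to alternatives that form a convex cone. Pilla (2005) proposed a test for these alternatives that does not require a correct model for the within-subject correlation. The main result of that article, its Theorems 4 and 5, identifies the limiting null distribution of the test statistic. The present article gives a short, self-contained proof of this result.

### 1.1. *The testing problem and earlier work*

Subject $i=1,\dots,N$ contributes responses $Y_i=(Y_{i1},\dots,Y_{in})^T$ and covariates $X_i=(X_{i1},\dots,X_{in})$. The mean of $Y_{ij}$ is modeled as $h(X_{ij}^T\gamma)$, where $h$ is an inverse link and $\gamma$ ranges over a parameter space $\mathcal G\subset\mathbb R^r$. Given a linear subspace $\mathcal V$ and a closed convex cone $\{0\}\ne\mathcal C\subset\mathcal V^\perp$, we test

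$$
H_0:\gamma\in\mathcal V\qquad\text{against}\qquad H_1:\gamma\in(\mathcal V\oplus\mathcal C)\setminus\mathcal V .
$$

The original derivation has a statistical part and a geometric part. The statistical part rests on the limit theory of Hansen (1982) and on a second-order expansion of the inference function due to Pilla and Loader (2005). The geometric part is quoted from Takemura and Kuriki (1997, Theorem 2.1).

Takemura and Kuriki first treat polyhedral cones. They express both the mixture weights and the mixed volumes as sums of internal and external angles over faces, and compare the two sums. General cones are then reached by approximation, as in Shapiro (1985). Faces and approximation also underlie the master Steiner formula of McCoy and Tropp (2014), and this remains the route described by Kabluchko (2026). Fu, Ma and Wang (2026, Proposition 3.1) obtain the mixed-volume formula quickly, but they take the master Steiner formula, and hence the mixture law, as their input. For smooth cones, Lin and Lindsay (1997) use Weyl's tube formula.

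### 1.2. *Results and plan of the article*

1. In Section 2, we reduce minimization of the inference function over a cone to least squares (Theorem 1), using only first derivatives of the scores. The method is classical. It combines the cone argument of Chernoff (1954) with linearization of the moment functions as in Pakes and Pollard (1989); see also Andrews (2002).

2. In Section 3, we deduce the projection limit (Theorem 2) and compute its law (Theorem 3). This computation is the main simplification: a single integral gives both the mixture form and the weights. It combines a set identity of Takemura and Kuriki (1997, Lemma 2.1), reproved below, with the random-radius device known from work on the Wills functional (Hadwiger, 1975; Vitale, 1996). McCoy and Tropp (2014, Remark 4.7) noted an analogy with that functional as a consequence of the mixture law. Here the device is used to prove the law.

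3. Mixed volumes are by definition the coefficients of a volume polynomial. In Section 4, we verify directly that this polynomial exists for the two bodies concerned, so that no approximation argument enters through the definition. The same change of variables gives a formula for all the weights.

Section 5 compares the two proofs.

## 2. Large-Sample Behavior of the Quadratic Inference Function

### 2.1. *Score functions and assumptions*

Let $h_i(\gamma)$ be the vector of modeled means for subject $i$, let $A_i$ be the diagonal matrix of marginal variances, and let $M_1,\dots,M_s$ be fixed basis matrices. Following Qu, Lindsay and Li (2000), stack the vectors

$$
\nabla h_i^T A_i^{-1/2}M_lA_i^{-1/2}(Y_i-h_i),\qquad l=1,\dots,s,
$$

into a score $g_i(\gamma)\in\mathbb R^{rs}$. Put $\bar g_N=N^{-1}\sum_i g_i$ and $\widehat C_N=N^{-1}\sum_i g_ig_i^T$. The *quadratic inference function* is

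$$
Q_N(\gamma):=N\,\bar g_N(\gamma)^T\,\widehat C_N(\gamma)^{+}\,\bar g_N(\gamma),
$$

where $+$ denotes the Moore–Penrose inverse. Since $\bar g_N$ lies in the range of $\widehat C_N$,

$$
N\|\bar g_N(\gamma)\|^2\le\|\widehat C_N(\gamma)\|\,Q_N(\gamma). \tag{1}
$$

For the same reason, $Q_N=N\sup_a(2a^T\bar g_N-a^T\widehat C_Na)$. Thus, for continuous scores, $Q_N$ is lower semicontinuous and attains its minimum on compact sets. Minimizers are taken to be measurable, as usual.

Let $\gamma_0$ be the true parameter. We assume the following.

**C1.** The pairs $(Y_i,X_i)$ are independent and identically distributed.

**C2.** The set $\mathcal G$ is compact and contains a closed ball $\mathcal N$ of positive radius centered at $\gamma_0$. The score $g_1$ is continuous on $\mathcal G$ and continuously differentiable on $\mathcal N$.

**C3.** The mean $m(\gamma):=\mathbb Eg_1(\gamma)$ vanishes at $\gamma_0$ and nowhere else in $\mathcal G$.

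**C4.** The matrix $\Sigma:=\mathbb E[g_1(\gamma_0)g_1(\gamma_0)^T]$ is positive definite, and $D:=\mathbb E\nabla g_1(\gamma_0)$ has rank $r$.

**C5.** The expectations $\mathbb E\sup_{\mathcal G}\|g_1\|^2$ and $\mathbb E\sup_{\mathcal N}\|\nabla g_1\|$ are finite.

We use the uniform law of large numbers in the following form. If independent, identically distributed continuous random functions on a compact subset of $\mathbb R^r$ have an integrable supremum norm, then their mean is continuous and their averages converge to it uniformly in probability (Rubin, 1956; Newey and McFadden, 1994, Lemma 2.4). Hence

$$
\sup_{\mathcal G}\|\bar g_N-m\|+\sup_{\mathcal G}\|\widehat C_N-\mathbb Eg_1g_1^T\|+\sup_{\mathcal N}\|\nabla\bar g_N-\mathbb E\nabla g_1\|=o_P(1), \tag{2}
$$

and the three limit functions are continuous.

**Remark 1.** These conditions require nothing beyond what Pilla (2005) uses. Three of them are used there without being numbered:

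- The point $\gamma_0$ is treated as interior, as the asymptotic normality in Theorem 1 of that article requires.
- The matrix $D^T\Sigma^{-1}D$ is inverted, which is the rank condition in C4.
- All expectations are assumed finite, and Rubin's theorem is invoked to make all convergence statements uniform. Condition C5 spells out the domination behind this step.

We use C5 only to obtain (2). One may therefore assume (2) in its place, which is the convention stated in Pilla and Loader (2005, Section 2).

### 2.2. *Minimizing the inference function over a cone*

Write $\rightsquigarrow$ for convergence in distribution, and set

$$
B:=\Sigma^{-1/2}D,\qquad W_N:=-\sqrt N\,\Sigma^{-1/2}\bar g_N(\gamma_0).
$$

The matrix $B$ has full column rank, and $W_N\rightsquigarrow N_{rs}(0,I)$ by the central limit theorem.

**Lemma 1.** *Assume C1–C5. Let $\gamma_N$ be random points of $\mathcal G$, and put $u_N:=\sqrt N(\gamma_N-\gamma_0)$. If either $Q_N(\gamma_N)=O_P(1)$ or $u_N=O_P(1)$, then*

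$$
Q_N(\gamma_N)=\|Bu_N-W_N\|^2+o_P(1).
$$

PROOF. Put $\xi_N:=\sqrt N\,\Sigma^{-1/2}\bar g_N(\gamma_N)$. In the first case, (1) and (2) give $\xi_N=O_P(1)$, and therefore $m(\gamma_N)=o_P(1)$. Since $m$ is continuous on a compact set and vanishes only at $\gamma_0$, we have $\gamma_N\to\gamma_0$ in probability. In the second case this convergence is immediate.

With probability tending to one, $\gamma_N\in\mathcal N$. Integrating $\nabla\bar g_N$ along the segment from $\gamma_0$ to $\gamma_N$ and using (2), we obtain

$$
\xi_N=\{B+o_P(1)\}u_N-W_N .
$$

Because $B$ has full column rank, this shows that $u_N=O_P(1)$ in the first case too. In both cases, then, $\xi_N=Bu_N-W_N+o_P(1)=O_P(1)$. Finally, $\widehat C_N(\gamma_N)\to\Sigma$ in probability by (2), so $Q_N(\gamma_N)=\xi_N^T\{I+o_P(1)\}\xi_N$. ∎

**Theorem 1.** *Under C1–C5, for every closed convex cone $\mathcal T\subset\mathbb R^r$,*

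$$
\min_{\gamma\in\mathcal G\cap(\gamma_0+\mathcal T)}Q_N(\gamma)=\min_{u\in\mathcal T}\|Bu-W_N\|^2+o_P(1).
$$

PROOF. A minimizer $\gamma_N$ on the left satisfies $Q_N(\gamma_N)\le Q_N(\gamma_0)=O_P(1)$ and $\sqrt N(\gamma_N-\gamma_0)\in\mathcal T$. Lemma 1 gives the inequality "$\ge$".

The minimizer $u_N$ on the right satisfies $\|Bu_N-W_N\|\le\|W_N\|$, so $u_N=O_P(1)$. Hence $\gamma_0+u_N/\sqrt N$ lies in $\mathcal G\cap(\gamma_0+\mathcal T)$ with probability tending to one. Lemma 1, applied at this point on that event and at $\gamma_0$ otherwise, gives the inequality "$\le$". ∎

## 3. Testing Against a Convex Cone

### 3.1. *The test statistic and canonical coordinates*

The *generalized quasi-score* statistic is

$$
S_N:=\min_{\mathcal G\cap\mathcal V}Q_N-\min_{\mathcal G\cap(\mathcal V\oplus\mathcal C)}Q_N .
$$

As in Pilla (2005), choose an $r\times r$ matrix $L$ with $L^TL=D^T\Sigma^{-1}D$, and define

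$$
\mathcal V^\star:=L\mathcal V,\qquad \mathcal K:=L(\mathcal V\oplus\mathcal C)\cap(\mathcal V^\star)^\perp .
$$

Then $\mathcal K$ is a closed convex cone. Since $L(\mathcal V\oplus\mathcal C)$ is invariant under translation by elements of $\mathcal V^\star$, it equals the orthogonal sum $\mathcal V^\star\oplus\mathcal K$.

Let $\mathcal P_{\mathcal K}$ be the nearest-point projection onto $\mathcal K$; it is 1-Lipschitz. In any Euclidean space containing $\mathcal K$, the polar cone is $\mathcal K^0:=\{z:\langle z,y\rangle\le0\text{ for all }y\in\mathcal K\}$. The decomposition of Moreau (1962) states that each $x$ in that space has exactly one representation

$$
x=y+z,\qquad y\in\mathcal K,\quad z\in\mathcal K^0,\quad\langle y,z\rangle=0, \tag{3}
$$

namely $y=\mathcal P_{\mathcal K}x$ and $z=\mathcal P_{\mathcal K^0}x$.

### 3.2. *Reduction of $S_N$ to a Gaussian projection*

**Theorem 2.** *Under C1–C5 and $H_0$, there are random vectors $Z_N\rightsquigarrow Z\sim N_r(0,I)$ such that*

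$$
S_N=\|\mathcal P_{\mathcal K}Z_N\|^2+o_P(1).
$$

*In particular, $S_N\rightsquigarrow\|\mathcal P_{\mathcal K}Z\|^2$.*

PROOF. The matrix $U:=BL^{-1}$ satisfies $U^TU=I$, so $Z_N:=U^TW_N\rightsquigarrow N_r(0,I)$. Under $H_0$, translation by $\gamma_0$ preserves both $\mathcal V$ and $\mathcal V\oplus\mathcal C$. Theorem 1 therefore gives

$$
S_N=\min_{v\in\mathcal V^\star}\|Uv-W_N\|^2-\min_{v\in\mathcal V^\star,\;y\in\mathcal K}\|U(v+y)-W_N\|^2+o_P(1).
$$

Since $v\perp y$,

$$
\|U(v+y)-W_N\|^2=\|Uv-W_N\|^2+\|y-Z_N\|^2-\|Z_N\|^2 .
$$

The minima over $v$ cancel, leaving $\|Z_N\|^2-\|Z_N-\mathcal P_{\mathcal K}Z_N\|^2$. By (3) this equals $\|\mathcal P_{\mathcal K}Z_N\|^2$. The last assertion follows from the continuous mapping theorem. ∎

### 3.3. *The limiting null distribution*

Let $d:=\dim\mathcal K$. The vector $\mathcal P_{\mathcal K}Z$ depends only on the orthogonal projection of $Z$ onto the span of $\mathcal K$, and that projection is standard Gaussian in the span. From now on we identify the span with $\mathbb R^d$, and take $Z$ and $\mathcal K^0$ in this space.

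Let $\mathcal M$ and $\mathcal M^0$ be the intersections of $\mathcal K$ and $\mathcal K^0$ with the closed unit ball. Their *mixed volumes* $\vartheta_{k,d-k}=\vartheta_{k,d-k}(\mathcal M,\mathcal M^0)$ are defined by

$$
\operatorname{vol}(a\mathcal M+b\mathcal M^0)=\sum_{k=0}^d\binom dk\vartheta_{k,d-k}\,a^kb^{d-k},\qquad a,b>0. \tag{4}
$$

See Schneider (2014, Section 5.1), or Proposition 1 below for a direct proof that such an expansion exists. Let $\omega_k:=\pi^{k/2}/\Gamma(1+k/2)$ be the volume of the unit ball of $\mathbb R^k$, and let $\chi^2_0$ be the point mass at zero.

**Theorem 3.** *Under C1–C5 and $H_0$, for every $c>0$,*

$$
\lim_{N\to\infty}\mathbb P(S_N\le c)=\mathbb P\big(\|\mathcal P_{\mathcal K}Z\|^2\le c\big)=\sum_{k=0}^d w_k\,\mathbb P(\chi^2_k\le c),
$$

*where*

$$
w_k:=\binom dk\frac{\vartheta_{k,d-k}(\mathcal M,\mathcal M^0)}{\omega_k\,\omega_{d-k}} .
$$

PROOF. Write $p:=\mathcal P_{\mathcal K}$ and $q:=\mathcal P_{\mathcal K^0}$. For $a,b>0$,

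$$
a\mathcal M+b\mathcal M^0=\{x:\|p(x)\|\le a,\ \|q(x)\|\le b\}. \tag{5}
$$

The inclusion "$\supset$" holds because $x=p(x)+q(x)$. Conversely, if $x=y+z$ with $y\in a\mathcal M$ and $z\in b\mathcal M^0$, then $\|p(x)\|=\operatorname{dist}(x,\mathcal K^0)\le\|y\|\le a$. Likewise $\|q(x)\|\le b$.

Let $R_1,R_2$ be independent with $\mathbb P(R_j\ge\rho)=e^{-\rho^2/2}$ for $\rho\ge0$. Since $R_j^2/2$ is standard exponential,

$$
\mathbb ER_j^k=2^{k/2}\Gamma(1+k/2)=(2\pi)^{k/2}/\omega_k .
$$

Fix $\lambda\ge0$ and put $t:=(1+2\lambda)^{-1/2}$. By (3) and (5), for every $x\in\mathbb R^d$,

$$
e^{-\lambda\|p(x)\|^2}e^{-\|x\|^2/2}=e^{-\|p(x)\|^2/(2t^2)}\,e^{-\|q(x)\|^2/2}=\mathbb P\big(x\in tR_1\mathcal M+R_2\mathcal M^0\big). \tag{6}
$$

Integrate over $x$. Tonelli's theorem, (4) and the moments of $R_1,R_2$ give

$$
\mathbb Ee^{-\lambda\|p(Z)\|^2}=(2\pi)^{-d/2}\,\mathbb E\operatorname{vol}\big(tR_1\mathcal M+R_2\mathcal M^0\big)=\sum_{k=0}^d w_kt^k. \tag{7}
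$$

Now $t^k=(1+2\lambda)^{-k/2}$ is the Laplace transform of $\chi^2_k$, and a finite signed measure on $[0,\infty)$ is determined by its Laplace transform. This proves the second equality of the theorem. The resulting distribution function is continuous at every $c>0$, so the first equality follows from Theorem 2. ∎

**Example 1** (Three ordered treatment groups). Here $d=2$ and $\mathcal K$ is a wedge of some angle $\phi\in(0,\pi)$. The set $a\mathcal M+b\mathcal M^0$ consists of a sector of radius $a$ and angle $\phi$, a sector of radius $b$ and angle $\pi-\phi$, and two $a\times b$ rectangles. Its area is $\phi a^2/2+2ab+(\pi-\phi)b^2/2$. Since $(\omega_0,\omega_1,\omega_2)=(1,2,\pi)$,

$$
(w_0,w_1,w_2)=\Big(\frac12-\frac{\phi}{2\pi},\ \frac12,\ \frac{\phi}{2\pi}\Big),
$$

in agreement with Example 2 of Pilla (2005).

**Remark 2.** Theorem 5 of Pilla (2005) is printed with unit spheres in the definitions of $\mathcal M$, $\mathcal M^0$ and $\omega_k$. These must be read as unit balls, as in the theorem of Takemura and Kuriki that is quoted there. With sphere areas in the denominators, a half-line would receive two weights $1/(4\pi)$ instead of $1/2$. After this correction and the reindexing $k\mapsto d-k$, that statement is Theorem 3.

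## 4. The Volume Polynomial and the Weights: A Jacobian Formula

Expansion (4) is an instance of Minkowski's theorem, which is presupposed whenever mixed volumes are mentioned. For our pair of bodies it also follows from the standard technique of expanding a Jacobian, familiar from tube formulas (Weyl, 1939; Federer, 1959).

We use two facts from real analysis (Evans and Gariepy, 1992, Chapter 3). A Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere. If it is also bijective, then $\int f=\int(f\circ F)\,|\det F'|$ for every Borel function $f\ge0$. In particular, the derivative $p'$ of $p=\mathcal P_{\mathcal K}$ exists almost everywhere, and $\|p'\|\le1$.

**Proposition 1.** *For $a,b>0$,*

$$
\operatorname{vol}(a\mathcal M+b\mathcal M^0)=\int_{\mathcal M+\mathcal M^0}\det\big[a\,p'(x)+b\{I-p'(x)\}\big]\,dx .
$$

*This volume is therefore a homogeneous polynomial of degree $d$ in $(a,b)$.*

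PROOF. Put $F_{a,b}:=ap+bq$. Uniqueness in (3) gives $p\circ F_{a,b}=ap$ and $q\circ F_{a,b}=bq$. Hence $F_{a,b}$ is a Lipschitz bijection with Lipschitz inverse $F_{1/a,1/b}$. By (5), whose proof used only (3), it maps $\mathcal M+\mathcal M^0$ onto $a\mathcal M+b\mathcal M^0$.

Wherever $p'$ exists, $F_{a,b}'=ap'+b(I-p')$. This matrix is nonsingular because $F_{a,b}$ has a Lipschitz inverse. Its determinant is continuous in $(a,b)$ and equals 1 at $(1,1)$, so it is positive for all $a,b>0$. The change-of-variables formula completes the proof. ∎

**Remark 3.** The substitution $x=F_{t,1}(y)$ turns the middle expression in (6) into $e^{-\|y\|^2/2}$. Comparing with (7), we obtain

$$
\sum_{k=0}^d w_kt^k=\mathbb E\det\big[I+(t-1)\,p'(Z)\big].
$$

This holds first for $0<t\le1$, and then for all $t$ because both sides are polynomials. It gives every weight, with no smoothness condition on the boundary of $\mathcal K$. Differentiating at $t=1$ recovers the known identity $\sum_k kw_k=\mathbb E\operatorname{tr}p'(Z)$; see Kabluchko (2026, Section 1.5).

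## 5. Discussion

Theorems 2 and 3 establish Theorems 4 and 5 of Pilla (2005) for every closed convex cone alternative. The tube expansion and the power bounds of that article are separate results and are not treated here.

On the statistical side, we linearize $\bar g_N$ and never differentiate $Q_N$. This removes the assumptions on second derivatives of the scores and on derivatives of $\widehat C_N$. It also removes the limit theorems for the gradient and Hessian of $Q_N$ and for the unrestricted estimator, since only minimum values are compared.

On the geometric side, the earlier proofs first establish the mixture law and then identify its weights with mixed volumes. Equation (7) does both at once: the Laplace transform of the limit is the volume polynomial averaged over two random radii. The sums over faces, the internal and external angles, and the continuity arguments needed to pass from polyhedral to general cones all drop out.
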